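\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Particle approximation of principal eigen-functions:\\ a short proof of the $L_r$ error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The principal eigen-function of a non-negative integral kernel and the associated twisted Markov kernel are needed in rare event simulation and in optimal control. Whiteley and Kantas approximated both by a forward-backward particle algorithm and obtained time-uniform $L_r$ error estimates. We give a short, self-contained proof of these estimates, under the same assumption and with smaller constants. The idea is to substitute the true eigen-function, normalized on the particles, into the backward recursion. The residual is the error of a single importance sampling step, and two one-step contraction inequalities then give the result. The proof also shows that the approximation of the twisted kernel needs no burn-in.

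\medskip\noindent
Keywords: interacting particle methods, eigen-functions, Doob's $h$-transform, Doeblin's condition
\end{abstract}

\section{Introduction}

Let $Q$ be a non-negative integral kernel on a state space $\mathsf X$. If $Q$ is regular enough, Perron-Frobenius theory supplies a number $\lambda_\star>0$, a positive function $h_\star$ and a probability measure $\eta_\star$ such that
\begin{equation}\label{eq:eigen}
Q(h_\star)=\lambda_\star h_\star,\qquad \eta_\star Q=\lambda_\star\eta_\star,\qquad \eta_\star(h_\star)=1,
\end{equation}
and hence a twisted Markov kernel
\[
P_\star(x,dy):=\frac{Q(x,dy)h_\star(y)}{\lambda_\star h_\star(x)}.
\]
Kernels of this form give, for instance, efficient changes of measure for tail probabilities of Markov chains \citep{BNS}. They are seldom known explicitly.

Particle approximations of $\lambda_\star$ and $\eta_\star$ were analyzed by \citet{DMM} and \citet{DMD}. By adding a backward pass, \citet{WK} obtained approximations of $h_\star$ and $P_\star$ without assuming reversibility. Their main result (Theorem 4, in the numbering of the arXiv version) concerns $N$ particles run to a horizon $n$. It says that the approximations read off at time $p$ have $L_r$ errors of order $N^{-1/2}+\rho^{p\wedge(n-p)}$, for an explicit $\rho<1$.

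The original proof goes through the deterministic finite-horizon quantities to which the algorithm converges as $N\to\infty$. A multiplicative ergodic theorem compares these with $h_\star$ and $P_\star$, and the stochastic error is split into three terms. Two of them are handled by the time-uniform convergence theorem of \citet[Theorem 7.4.4]{DM04}. The third requires a telescoping sum of ratios involving products of random backward kernels, following \citet{DDS}, and a stability estimate for these products which is proved on $\mathsf X\times\mathsf X$.

This paper makes the following contributions.
\begin{itemize}
\item We prove the theorem without any of these tools. The output of the algorithm is compared with $h_\star/\eta_p^N(h_\star)$, where $\eta_p^N$ is the empirical measure of the particles at time $p$. One sampling lemma then drives two short inductions, one forward and one backward in time. The only results we import, beyond basic measure theory, are Khintchine's inequality and Banach's fixed point theorem.
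\item The resulting bounds are stronger. If $\kappa$ is the ratio of the upper and lower bounds on the density of $Q$, the coefficients of $N^{-1/2}$ fall from order $\kappa^7$ and $\kappa^8$ to order $\kappa^4$ and $\kappa^5$. The bound for $P_\star$ no longer contains $\rho^p$.
\end{itemize}

The individual ingredients have precedents. The backward pass is the marginal smoothing recursion of particle filtering, and the Doeblin property of its kernels is exploited by \citet{DDS} and \citet{DGMO}. The argument closest to our backward induction is that of \citet[proof of Proposition 3 in the arXiv version]{BKS}, for finite-horizon optimal stopping. They insert the exact solution into a mesh recursion with weights of the same form, and propagate the error using the fact that these weights sum to one. Here the normalization by $\eta^N_p(h_\star)$ centers the error exactly, which turns this propagation into a strict contraction. It is classical that weighting by $h_\star$ converts a Feynman-Kac flow into a Markov one; see \citet[Section 2.7.1]{DHW}.

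Among more recent works, \citet{JR} simplify time-uniform estimates for the forward particle system in continuous time, and \citet{DGJ} use identities involving $h_\star$ to obtain such estimates on non-compact spaces. \citet{CDG} estimate eigen-functions of reversible kernels by other particle methods. We know of no previous proof of the Whiteley-Kantas theorem other than the original one.

\subsection{Organization of the paper}

Section \ref{sec:eigen} fixes the setting and records the facts about \eqref{eq:eigen} that we use. Section \ref{sec:particle} describes the algorithm, establishes its one-step properties and states the error estimates. Section \ref{sec:discussion} comments on the method. The lemmas are proved where they are stated, and the other proofs are in the Appendix.

\section{The eigen-problem}\label{sec:eigen}

\subsection{Notation and assumptions}

Let $(\mathsf X,\mathcal B)$ be a measurable space and $\mathcal L$ the space of bounded measurable real functions on it. For a measure $\eta$, a kernel $K$ and $f\in\mathcal L$, put
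\[
\eta(f):=\int f\,d\eta,\qquad K(f)(x):=\int K(x,dy)f(y),\qquad \eta K:=\int\eta(dx)K(x,\cdot),
\]
and $\osc(f):=\sup f-\inf f$. For a real random variable $Z$, put $\|Z\|_r:=\mathbb E[|Z|^r]^{1/r}$. Our standing assumption is that of \citet{WK}.

\begin{itemize}
\item[\textbf{(H)}] $Q(x,dy)=q(x,y)\nu(dy)$, where $\nu$ is a probability measure and $q$ is a measurable function with $0<\epsilon^-\le q(x,y)\le\epsilon^+<\infty$ for all $x,y\in\mathsf X$.
\end{itemize}
We use the convention $0^0=1$ and set
\[
\kappa:=\epsilon^+/\epsilon^-,\qquad \rho:=1-1/\kappa,\qquad\text{so that}\qquad 1+\kappa\rho=\kappa .
\]

Khintchine's inequality for independent fair signs $\sigma_i$ gives $\|\sum_{i=1}^N\sigma_i\|_r\le\sqrt{rN}$ for all $r\ge1$ \citep[see][]{Haa}. Consequently, if $Y_1,\dots,Y_N$ are independent and centered with $|Y_i|\le b$, then
\begin{equation}\label{eq:khintchine}
\Big\|\frac1N\sum_{i=1}^NY_i\Big\|_r\le b\sqrt{r/N}.
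\end{equation}
Indeed, given $Y=(Y_i)$, draw signs $\sigma_i$ independently with $\mathbb E[b\sigma_i\mid Y]=Y_i$. Unconditionally they are independent and fair, and Jensen's inequality gives \eqref{eq:khintchine}.

\subsection{Existence and properties of the eigen-quantities}\label{sec:existence}

The next result is classical. To keep the paper self-contained we prove it in the Appendix, by the contraction method of \citet{Bir} in the logarithmic form used in risk-sensitive control \citep{DS}.

\begin{thm}\label{thm:eigen}
The equations \eqref{eq:eigen} have exactly one solution with $h_\star\in\mathcal L$ positive and $\eta_\star$ a probability measure, and $\lambda_\star$ is the spectral radius of $Q$ on $\mathcal L$. The probability measure $\pi_\star(dx):=h_\star(x)\eta_\star(dx)$ is invariant for $P_\star$, and
\begin{equation}\label{eq:star}
\sup h_\star\le\kappa\inf h_\star,\qquad \osc(P_\star(f))\le\rho\osc(f),\quad f\in\mathcal L.
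\end{equation}
\end{thm}

\section{Particle approximations}\label{sec:particle}

\subsection{The particle algorithm}

Fix a population size $N\ge1$, a horizon $n\ge1$ and an initial probability measure $\mu$. The algorithm of \citet{WK} is as follows.

\paragraph{Forward recursion.}
Draw $\zeta_0^1,\dots,\zeta_0^N$ independently from $\mu$. Write $\eta_p^N:=N^{-1}\sum_i\delta_{\zeta_p^i}$, and let $\mathcal F_p$ be the $\sigma$-algebra generated by the particles up to time $p$. For $0\le p<n$, given $\mathcal F_p$, draw $\zeta_{p+1}^1,\dots,\zeta_{p+1}^N$ independently from $\eta_p^NQ/\eta_p^NQ(1)$.

\paragraph{Backward recursion.}
For $0\le p<n$ let $\phi_p(x,y):=q(x,y)/\eta_p^N(q(\cdot,y))$ and
\[
K_p(x,dy):=\phi_p(x,y)\,\eta_{p+1}^N(dy)
=\sum_{j=1}^N\frac{q(x,\zeta_{p+1}^j)}{\sum_{i=1}^Nq(\zeta_p^i,\zeta_{p+1}^j)}\,\delta_{\zeta_{p+1}^j}(dy).
\]
Starting from $h_{n,n}^N:=1$, define for $p=n-1,\dots,0$
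\begin{equation}\label{eq:algorithm}
h_{p,n}^N:=K_p(h_{p+1,n}^N),\qquad
P_{(p+1,n)}^N(x,dy):=\frac{K_p(x,dy)\,h_{p+1,n}^N(y)}{h_{p,n}^N(x)}.
\end{equation}
These are the approximations of $h_\star$ and $P_\star$.

\subsection{Properties of the particle approximations}\label{sec:properties}

\subsubsection*{Path-wise contraction}

\begin{lem}\label{lem:pathwise}
For $0\le p<n$ and $x\in\mathsf X$,
\begin{equation}\label{eq:K}
\eta_p^NK_p=\eta_{p+1}^N,\qquad \kappa^{-1}\eta_{p+1}^N\le K_p(x,\cdot)\le\kappa\,\eta_{p+1}^N,
\end{equation}
and for every $f\in\mathcal L$ with $\eta_{p+1}^N(f)=0$,
\begin{equation}\label{eq:contraction}
\eta_p^N(|K_p(f)|)\le\rho\,\eta_{p+1}^N(|f|).
\end{equation}
Moreover $\eta_p^N(h_{p,n}^N)=1$ and $h_{p,n}^N\ge1/\kappa$ for $0\le p\le n$.
\end{lem}

\begin{proof}
We have $\eta_p^N(\phi_p(\cdot,y))=1$ by definition and $1/\kappa\le\phi_p\le\kappa$ by \textbf{(H)}. This gives \eqref{eq:K}, from which the last assertion follows by backward induction. If $\eta_{p+1}^N(f)=0$, then $K_p(f)(x)$ is also the integral of $f$ against the non-negative measure $K_p(x,\cdot)-\kappa^{-1}\eta_{p+1}^N$. Hence $|K_p(f)|\le K_p(|f|)-\kappa^{-1}\eta_{p+1}^N(|f|)$, and integrating against $\eta_p^N$ gives \eqref{eq:contraction}.
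\end{proof}

\subsubsection*{One-step sampling errors}

From now on fix $r\ge1$ and put
\[
\gamma:=\kappa\sqrt{r/N},\qquad g_p:=\frac{h_\star}{\eta_p^N(h_\star)},\qquad \pi_p(dx):=g_p(x)\,\eta_p^N(dx).
\]
The next lemma says that the probability measures $\pi_p$ nearly follow the linear recursion $\pi_{p+1}=\pi_pP_\star$, and that the functions $g_p$ nearly follow the backward recursion. The residual in the second statement is
\[
D_p(f):=K_p(g_{p+1}f)-g_p\,P_\star(f).
\]

\begin{lem}\label{lem:sampling}
Let $0\le p<n$.
\begin{enumerate}
\item[(a)] If $f$ is an $\mathcal F_p\otimes\mathcal B$-measurable random function with $\osc(f)\le a$ for a constant $a$, then $\|\pi_{p+1}(f)-\pi_pP_\star(f)\|_r\le a\gamma$.
\item[(b)] If $f\in\mathcal L$ with $|f|\le1$, and $\xi$ is an $\mathcal F_p$-measurable point of $\mathsf X$, then $\|D_p(f)(\xi)\|_r\le2\kappa\gamma$.
\end{enumerate}
\end{lem}

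\begin{proof}
By the definitions of $\pi_p$ and $P_\star$,
\begin{equation}\label{eq:key}
\pi_pP_\star(dy)=\frac{h_\star(y)\,\eta_p^NQ(dy)}{\lambda_\star\,\eta_p^N(h_\star)}.
\end{equation}

(a) Let $c:=\pi_pP_\star(f)$. Then
\[
\pi_{p+1}(f)-c=\frac{\eta_{p+1}^N\big(h_\star\cdot(f-c)\big)}{\eta_{p+1}^N(h_\star)}.
\]
Given $\mathcal F_p$, the numerator is an average of $N$ independent variables bounded in absolute value by $a\sup h_\star$. They are centered, because \eqref{eq:key} gives $\eta_p^NQ(h_\star\cdot(f-c))=0$. The denominator is at least $\inf h_\star$. Apply \eqref{eq:khintchine} conditionally on $\mathcal F_p$ and use $\sup h_\star\le\kappa\inf h_\star$.

(b) Since $\phi_p(x,y)\,\eta_p^NQ(dy)=Q(x,dy)$, multiplying \eqref{eq:key} by $\phi_p(x,y)$ gives
\[
\phi_p(x,y)\,\pi_pP_\star(dy)=g_p(x)P_\star(x,dy).
\]
Also $\phi_p(x,y)\,\pi_{p+1}(dy)=K_p(x,dy)g_{p+1}(y)$. Therefore
\[
D_p(f)(\xi)=(\pi_{p+1}-\pi_pP_\star)\big(\phi_p(\xi,\cdot)f\big).
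\]
As $|\phi_p(\xi,\cdot)f|\le\kappa$, part (a) applies with $a=2\kappa$.
\end{proof}

\subsubsection*{Time-uniform bounds}

We split the error as $h_{p,n}^N-h_\star=(g_p-h_\star)+e_p$, where $e_p:=h_{p,n}^N-g_p$. The first part is controlled by a forward induction using Lemma \ref{lem:sampling}(a). The second is controlled, on average over the particles, by a backward induction using Lemma \ref{lem:sampling}(b).

\begin{prop}\label{prop:uniform}
For $0\le p\le n$ and $x\in\mathsf X$,
\begin{align}
\|g_p(x)-h_\star(x)\|_r&\le\kappa^2\gamma+\kappa\rho^p,\label{eq:forward}\\
\big\|\eta_p^N(|e_p|)\big\|_r&\le2\kappa^2\gamma+2\rho^{n-p+1}.\label{eq:backward}
\end{align}
\end{prop}

\subsection{$L_r$ error estimates}

One further step of the recursion turns the averaged bound \eqref{eq:backward} into a bound at an arbitrary point, and this gives the main result.

\begin{thm}\label{thm:main}
Assume \textbf{(H)}. Let $r\ge1$, $N\ge1$, $n\ge1$, and let $\mu$ be any initial distribution. For $0\le p<n$,
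\begin{equation}\label{eq:main-h}
\sup_{x\in\mathsf X}\big\|h_{p,n}^N(x)-h_\star(x)\big\|_r\le5\kappa^4\sqrt{\frac rN}+\kappa\rho^p+2\kappa\rho^{n-p},
\end{equation}
and for $1\le p\le n$,
\begin{equation}\label{eq:main-P}
\sup_{x\in\mathsf X}\sup_{A\in\mathcal B}\big\|P_{(p,n)}^N(x,A)-P_\star(x,A)\big\|_r\le4\kappa^5\sqrt{\frac rN}+2\kappa^2\rho^{n-p+1}.
\end{equation}
\end{thm}

\begin{rem}
Written in terms of $\kappa$, the corresponding bounds in \citet[Theorem 4]{WK} are
\[
8\kappa^7\frac{B_r}{\sqrt N}+C_h\,\rho^{p\wedge(n-p)}
\qquad\text{and}\qquad
16\kappa^8\frac{B_r}{\sqrt N}+C_P\,\rho^{p\wedge(n-p)},
\]
where $B_r$ is some constant depending only on $r$, $C_h=2\kappa^2(1+\kappa+2\kappa^3)$ and $C_P=2\kappa^2C_h+4\kappa^4/\rho$. Since $\kappa\ge1$, $C_h\ge3\kappa$ and $C_P\ge2\kappa^2$, Theorem \ref{thm:main} implies both, with $B_r=\sqrt r$. In that paper, as here, $P_{(p,n)}^N$ uses the particles at time $p-1$ and so is defined only for $p\ge1$.
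\end{rem}

\section{Discussion}\label{sec:discussion}

The difficulty in analyzing \eqref{eq:algorithm} is that $h_{p+1,n}^N$ depends on all the particles from time $p+1$ to time $n$. Thus $K_p(h_{p+1,n}^N)$ is not an average of conditionally independent terms. Comparing with $g_p$ avoids this problem. The sampling inequality is applied only to functions known at time $p$. All dependence on the more distant future lies in $e_{p+1}$, which has empirical mean zero and is therefore contracted on every sample path.

The random weights $\phi_p$ are never compared with their large-$N$ limits, so we need no control of $\eta_p^N(q(\cdot,y))$ uniformly in $y$. Convergence of the forward particle system enters only through \eqref{eq:forward}, to fix the scale of $h_\star$. The twisted kernel does not depend on that scale, which explains why $\rho^p$ is absent from \eqref{eq:main-P}.

We have used both bounds in \textbf{(H)} throughout, and we do not claim that the powers of $\kappa$ are optimal. It would be interesting to know whether a weighted form of \eqref{eq:contraction} holds under Lyapunov conditions such as those of \citet{DGJ}.

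\appendix
\section{Appendix}

\subsection{Proof for Section \ref{sec:existence}}

\begin{proof}[Proof of Theorem \ref{thm:eigen}]
For $u\in\mathcal L$ define a Markov kernel $P_u$, which by \textbf{(H)} satisfies
\[
P_u(x,dy):=\frac{Q(x,dy)e^{u(y)}}{Q(e^u)(x)}\ge\frac1\kappa\,\frac{e^{u(y)}\nu(dy)}{\nu(e^u)}.
\]
The right side does not depend on $x$, and subtracting it leaves a non-negative kernel of mass $\rho$. Hence $P_u$ contracts by the factor $\rho$ both the oscillation of functions and the total variation distance between probability measures.

Let $T(u):=\log Q(e^u)$. Differentiating along a segment gives
\[
T(u)-T(v)=\int_0^1P_{v+t(u-v)}(u-v)\,dt,
\]
so $\osc(T(u)-T(v))\le\rho\osc(u-v)$. The space $\mathcal L$ modulo constants is complete for the norm $\osc$. By Banach's theorem there is a $u$, unique up to an additive constant, for which $T(u)-u$ is a constant, say $\log\lambda_\star$. Then $h_\star:=e^u$ satisfies $Q(h_\star)=\lambda_\star h_\star$, and $P_\star=P_u$.

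Any positive $h\in\mathcal L$ with $Q(h)=\lambda h$ satisfies $\epsilon^-\nu(h)\le\lambda h\le\epsilon^+\nu(h)$. This completes the proof of \eqref{eq:star}. It also shows that $\log h\in\mathcal L$, so $h$ is a multiple of $h_\star$. Comparing $1$ with $h_\star$ gives $\kappa^{-1}\lambda_\star^m\le Q^m(1)\le\kappa\lambda_\star^m$ for all $m$, so $\lambda_\star$ is the spectral radius.

By Banach's theorem again, $P_\star$ has a unique invariant probability measure $\pi_\star$. A finite measure $\eta$ satisfies $\eta Q=\lambda_\star\eta$ if and only if $h_\star(x)\eta(dx)$ is $P_\star$-invariant. So $\eta_\star$ is the probability measure proportional to $\pi_\star(dx)/h_\star(x)$. Finally, scale $h_\star$ so that $\eta_\star(h_\star)=1$.
\end{proof}

\subsection{Proof for Section \ref{sec:properties}}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
\emph{Forward induction.} We claim that for all $f\in\mathcal L$,
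\[
\|\pi_p(f)-\pi_\star(f)\|_r\le(\kappa\gamma+\rho^p)\osc(f).
\]
This holds at $p=0$ because $\pi_0$ and $\pi_\star$ are probability measures. Suppose it holds at some $p<n$. Since $\pi_\star P_\star=\pi_\star$,
\[
(\pi_{p+1}-\pi_\star)(f)=(\pi_{p+1}-\pi_pP_\star)(f)+(\pi_p-\pi_\star)(P_\star(f)).
\]
By Lemma \ref{lem:sampling}(a) and \eqref{eq:star}, the $L_r$ norm of the right side is at most
\[
\big(\gamma+\rho(\kappa\gamma+\rho^p)\big)\osc(f)=(\kappa\gamma+\rho^{p+1})\osc(f),
\]
which proves the claim. Now take $f(y)=h_\star(x)/h_\star(y)$. Then $\pi_p(f)=g_p(x)$, $\pi_\star(f)=h_\star(x)$ and $\osc(f)\le\kappa$, and \eqref{eq:forward} follows.

\emph{Backward induction.} For every $p$ we have $\eta_p^N(e_p)=1-1=0$. At the horizon, $e_n=1-g_n\le\rho$ by \eqref{eq:star}, so $\eta_n^N(|e_n|)=2\eta_n^N(e_n\vee0)\le2\rho$. This gives \eqref{eq:backward} for $p=n$. For $p<n$, the definitions give
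\[
e_p=K_p(e_{p+1})+D_p(1),
\]
and so by \eqref{eq:contraction},
\[
\eta_p^N(|e_p|)\le\rho\,\eta_{p+1}^N(|e_{p+1}|)+\frac1N\sum_{i=1}^N|D_p(1)(\zeta_p^i)|.
\]
Each $\zeta_p^i$ is $\mathcal F_p$-measurable. If \eqref{eq:backward} holds at $p+1$, then Minkowski's inequality and Lemma \ref{lem:sampling}(b) yield
\[
\big\|\eta_p^N(|e_p|)\big\|_r\le\rho\,(2\kappa^2\gamma+2\rho^{n-p})+2\kappa\gamma=2\kappa^2\gamma+2\rho^{n-p+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $0\le p<n$, $x\in\mathsf X$ and $f\in\mathcal L$ with $|f|\le1$. By the definitions of $e_{p+1}$ and $D_p$,
\[
K_p(h_{p+1,n}^Nf)-g_p\,P_\star(f)=K_p(e_{p+1}f)+D_p(f),
\]
and by \eqref{eq:K}, $|K_p(e_{p+1}f)|\le\kappa\,\eta_{p+1}^N(|e_{p+1}|)$. Therefore \eqref{eq:backward} and Lemma \ref{lem:sampling}(b) give
\begin{equation}\label{eq:final}
\big\|K_p(h_{p+1,n}^Nf)(x)-g_p(x)P_\star(f)(x)\big\|_r
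\le2\kappa^3\gamma+2\kappa\rho^{n-p}+2\kappa\gamma
\le4\kappa^3\gamma+2\kappa\rho^{n-p}.
\end{equation}

With $f=1$, the left side is $\|h_{p,n}^N(x)-g_p(x)\|_r$. Adding \eqref{eq:forward} and recalling that $\gamma=\kappa\sqrt{r/N}$ proves \eqref{eq:main-h}.

With $f=\mathbb I_A-P_\star(x,A)$ we have $P_\star(f)(x)=0$, while by \eqref{eq:algorithm},
\[
P_{(p+1,n)}^N(x,A)-P_\star(x,A)=\frac{K_p(h_{p+1,n}^Nf)(x)}{h_{p,n}^N(x)}.
\]
Since $h_{p,n}^N\ge1/\kappa$, \eqref{eq:final} bounds the $L_r$ norm of this difference by $4\kappa^4\gamma+2\kappa^2\rho^{n-p}$. This is \eqref{eq:main-P} at the index $p+1$.
\end{proof}

\end{document}
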